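# Does the Two-Step Change Point Estimator Forget Its Initializer? Limit Laws for High Dimensional Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The change point of a dynamic graphical model can be estimated by fitting neighborhood regressions on either side of an initial split, updating the split, and repeating once. We ask whether the limiting distribution of the output depends on the initial split. For Gaussian data under high dimensional scaling we find the joint limit law of the iterates, allowing the error of the regressions to be as large as the jump. The iteration stops moving after two steps, but it remembers where it began. Consistent initializers on the two sides of the change point lead to the *argmins* of one Brownian motion, or Gaussian random walk, under two different tilts. The tilts differ by $2\theta$, where $\theta$ is an explicit ratio of degrees of freedom to signal. In the Brownian case without shrinkage bias, the two limits agree with probability $(1-\theta)^2/(1+\theta)$. A correction that needs no additional fits erases the memory and gives valid confidence sets for every finite $\theta$.

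*Keywords: dynamic graphical models, change point, alternating minimization, hysteresis, limiting distribution.*

## 1. Introduction and problem formulation

Refitting a large graphical model at every candidate change point is expensive, so it is common to alternate between fitting and splitting (Bybee and Atchadé, 2018). Kaul, Zhang, Tsampourakis and Michailidis (2020), henceforth KZTM, show that two rounds suffice for inference. Given a sufficiently accurate initializer and a sufficiently sparse graph, their estimator has the limit law it would have if the regression coefficients were known. Limit laws of this oracle kind have since been obtained in other models (Xu et al., 2024; Kaul et al., 2026).

Reusing observations is known to be dangerous in high dimensions. It creates spurious fixed points of Lloyd's algorithm (Silva-Sánchez and Lederman, 2025; Lederman et al., 2026), and it has motivated out-of-sample change point criteria (Londschien et al., 2023; Qian et al., 2024). That work concerns whether the right partition is found. Wang and Shao (2023) give a limit law governed by estimation noise, for a global optimizer in the mean shift model.

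We ask a different question. *When the iteration does find the change point, at the oracle rate, has it forgotten where it started?* If it has not, confidence intervals based on the oracle law are invalid even though the algorithm has converged.

**The model.** Let $z_1,\dots,z_T\in\mathbb R^p$ be independent with $z_t\sim N(0,\Gamma_t)$, where $\Gamma_t=\Sigma$ for $t\le k^0$ and $\Gamma_t=\Delta$ for $t>k^0$. For an integer interval $I$, let $\Gamma_I$ and $\hat\Gamma_I$ be the averages of $\Gamma_t$ and $z_tz_t^\top$ over $I$.

**The criterion and the iteration.** Collect the neighborhood coefficients as the rows of a $p\times p$ matrix $B$, and put
$$\ell(z,B)=\|z-Bz\|_2^2,\qquad \mathcal R_\Gamma(B)=\operatorname{tr}\{(\mathrm{Id}-B)\Gamma(\mathrm{Id}-B)^\top\}.$$
Given a set $\mathcal E$ of off-diagonal positions and a deterministic $\lambda\ge0$, let $B(\Gamma)$ minimize $\mathcal R_\Gamma(B)+\lambda\|B\|_1$ over matrices supported on $\mathcal E$. For a split $k$, define $\hat\mu_k=B(\hat\Gamma_{(0,k]})$, $\hat\gamma_k=B(\hat\Gamma_{(k,T]})$ and
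$$D_k(m)=\sum_{t\le m}\{\ell(z_t,\hat\mu_k)-\ell(z_t,\hat\gamma_k)\},\qquad F(k)=\operatorname*{argmin}_{0\le m\le T}D_k(m).$$
Ties are broken arbitrarily, and $F(0)=0$, $F(T)=T$. From an initializer $a$, the iterates are $k_1=F(a)$ and $k_{i+1}=F(k_i)$.

When $\mathcal E$ contains all off-diagonal positions, $k_2$ is the lasso estimator of Algorithm 1 of KZTM. The choice $\lambda=0$ gives least squares on a working graph.

**Key contributions.** The main result, Theorem 2.2, is the joint limit law of the iterates. It gives a necessary and sufficient condition for the oracle law, and identifies what replaces that law when the condition fails. The proof rests on an expansion of $D_k$ that is valid at every distance from the change point and is uniform over nearby splits (Lemma 2.1). Section 3 uses the expansion to restore valid inference.

**The form of the limit.** Let $W$ be a standard two-sided Brownian motion. Put $\mathbb T_0=\mathbb R$ and $\mathbb T_h=h\mathbb Z$ for $h>0$, and define
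$$Z(r)=|r|+W(r),\qquad R(d)=\operatorname*{argmin}_{r\in\mathbb T_h}\{Z(r)-dr\},\quad |d|<1.$$
Up to scale, $R(0)$ is the classical limit (Bai, 1997). We show that a consistent initializer leads instead to $R(\nu+\theta)$ from the right and to $R(\nu-\theta)$ from the left. Here $\nu$ measures shrinkage bias and $\theta$ measures overfitting.

***Notation.*** All parameters may depend on $T\to\infty$, except the constants $c,C,C_0,\kappa,M$. We write $\|\cdot\|_1$ for the entrywise norm, $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Frobenius and operator norms, and $[f]_b^m=f(m)-f(b)$.

## 2. Theoretical analysis

### 2.1 Rate of convergence of the iterates

Let $s,N\ge1$ be the sparsity bounds in Condition B below, and put
$$q=s+\log(p\vee T),\qquad \omega=N/T+\|\Sigma-\Delta\|_F^2 .$$

**Condition A (model parameters).**

*(i) The eigenvalues of $\Sigma$ and $\Delta$ lie in $[\kappa,1/\kappa]$. The initializer is deterministic, $k^0/T\to\tau\in(0,1)$ and $a/T\to u\in(0,1)$.*

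*(ii) $q=o(\sqrt T)$, $T\omega\to\infty$, $\lambda^2q\to0$ and $\lambda^2=o(\omega)$.*

The *active set* $S$ of $\Gamma$ is the support of $B(\Gamma)$ if $\lambda>0$, and is $\mathcal E$ if $\lambda=0$. Its $j$th row is $S_j$.

**Condition B (population fits).** *For each $\Gamma\in\{\Sigma,\Delta,\Gamma_{(0,a]},\Gamma_{(a,T]}\}$, with $B=B(\Gamma)$:*

*(i) $|S|\le N$, each row and column of $S$ has at most $s$ elements, and $\|B\|_{op}\le C$.*

*(ii) If $\lambda>0$, the numbers $|B_{ji}|$ on $S$ and $\lambda-2|[(\mathrm{Id}-B)\Gamma]_{ji}|$ on $\mathcal E\setminus S$ are at least $C_0\sqrt{q/T}$, for a sufficiently large $C_0$.*

Part (ii) says that no coefficient of the population lasso is about to enter or leave the model. It does not require $S$ to be the true graph. KZTM need no such condition, and they allow subgaussian data. We use the stronger assumptions to compute exact constants outside their regime.

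Put $\mu_a=B(\Gamma_{(0,a]})$ and $\gamma_a=B(\Gamma_{(a,T]})$. With these population fits, the criterion has mean
$$L_a(m)=g_1(m\wedge k^0)+g_2(m-k^0)_+,$$
where $g_1=\mathcal R_\Sigma(\mu_a)-\mathcal R_\Sigma(\gamma_a)$ and $g_2=\mathcal R_\Delta(\mu_a)-\mathcal R_\Delta(\gamma_a)$. Let $\sigma_j^2$ be the $j$th diagonal entry of $(\mathrm{Id}-B)\Gamma(\mathrm{Id}-B)^\top$, and define
$$K(\Gamma)=\sum_j|S_j|\sigma_j^2,\qquad \pi_a=\frac{K(\Gamma_{(0,a]})}{a}+\frac{K(\Gamma_{(a,T]})}{T-a}.\tag{2.1}$$
Thus $K$ is a variance-weighted count of degrees of freedom, and $\pi_a\le C\omega$.

**Lemma 2.1.** *Suppose Conditions A and B hold. There is a centered process $X_a$ such that, for every deterministic integer $b\in[0,T]$, uniformly in $m$,*
$$[D_k]_b^m=\big[L_a+\pi_a|\cdot-k|+X_a\big]_b^m+o_p(w),\qquad [X_a]_b^m=O_p(w^{3/4}),$$
*where $w=1+\omega|m-b|$. This holds for $k=a$. If $b=a$, it holds uniformly over $|k-a|\le M/\omega$, for each fixed $M$.*

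The criterion therefore contains a hidden penalty $\pi_a|m-k|$ for leaving the current split. The lemma also applies with $k^0$ in place of $a$.

**Theorem 2.1.** *Suppose Conditions A and B hold, and that $G_a=L_a+\pi_a|\cdot-a|$ satisfies $[G_a]_b^m\ge c\omega|m-b|$ for all $m$. Then $k_1=b+O_p(1/\omega)$. If $b=a$, then $F(k)=a+O_p(1/\omega)$ for every random $k=a+O_p(1/\omega)$.*

When $\omega\to\infty$, these bounds mean equality with probability tending to one.

To make $G_a$ explicit, put
$$\mu=B(\Sigma),\qquad\gamma=B(\Delta),\qquad\eta=\mu-\gamma,\qquad\xi^2=\operatorname{tr}(\eta\Sigma\eta^\top).$$

**Condition C (diffuse change).**

*(i) The four fits of Condition B have the same active set, with the same signs if $\lambda>0$. Moreover,*
$$\xi^2\ge c\omega,\qquad \|\Sigma-\Delta\|_{op}+\|\eta\|_{op}\to0,\qquad \lambda\sqrt N\|\Sigma-\Delta\|_{op}=o(\xi).$$

*(ii) The following limits exist and are finite:*
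$$\theta=\lim\frac{K(\Sigma)}{T\tau(1-\tau)\xi^2},\qquad \nu=\lim\frac{\lambda(\|\mu\|_1-\|\gamma\|_1)}{\xi^2}.$$

We take $a>k^0$ throughout. Reversing time, which changes the sign of $\nu$, gives the other case. Put
$$x=\frac{u(1-\tau)}{\tau(1-u)},\qquad y=\frac\tau u,\qquad \beta=1-y+\theta xy.$$
Since $y\le1\le xy$, we have $\beta\ge\theta$.

**Corollary 2.1.** *Suppose Conditions A–C hold. If $|\nu+\beta|<1$, then $k_1=k^0+O_p(\xi^{-2})$. If $|y-\nu|<\theta xy$, then $k_i=a+O_p(\xi^{-2})$ for every fixed $i$.*

For $\nu=0$, these cases are $\theta x<1$ and $\theta x>1$. We now study the first, in which the algorithm succeeds.

### 2.2 Asymptotic distribution of the iterates

For $z\sim N(0,\Sigma)$, let $\varepsilon=z-\mu z$. Let $Q$ be the covariance matrix of the stacked vector $(\Sigma_{S_jS_j}^{-1/2}z_{S_j}\varepsilon_j)_{j\le p}$, and define
$$v_0=4\operatorname{var}(\varepsilon^\top\eta z),\qquad v_1=\frac{4\operatorname{tr}(Q^2)}{T\tau(1-\tau)},\qquad v=v_0+v_1.$$
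The term $v_0$ is the variance of an increment of the criterion with known coefficients. Estimating them adds $v_1$.

**Condition D.** *$\xi=O(1)$, $\xi^4/v\to h\in[0,\infty)$ and $v_1/v\to\rho$.*

The cases $h=0$ and $h>0$ correspond to vanishing and non-vanishing $\xi$.

**Theorem 2.2.** *Suppose Conditions A–D hold, $\xi^2(a-k^0)\to\infty$, $\nu+\theta>-1$ and $\nu+\beta<1$. Let $W'$ be an independent copy of $W$, and define*
$$r_1=\operatorname*{argmin}_{r\in\mathbb T_h}\Big\{Z(r)-(\nu+\beta)r+\sqrt{\rho(x-1)}\,W'(r)\Big\},$$
$$r_2=\operatorname*{argmin}_{r\in\mathbb T_h}\big\{Z(r)-\nu r+\theta|r-r_1|\big\}.$$
*Both minimizers are almost surely unique, and for every fixed $i\ge2$,*
$$\frac{\xi^4}{v}\big(k_1-k^0,\;k_2-k^0,\dots,k_i-k^0\big)\Rightarrow(r_1,r_2,\dots,r_2).$$
*If $\rho(x-1)=0$, then $r_2=R(\nu+\theta)$. In particular, if $\theta=\nu=0$, then $r_2=R(0)$ for every $u$.*

A third iteration is therefore redundant, as KZTM found in their regime. When $\theta>0$, however, the place where the iteration stops depends on where it began. A consistent initializer does not remove this dependence.

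**Corollary 2.2 (Hysteresis).** *Let $a_-<k^0<a_+$ both satisfy Conditions A–D, with $a_\pm/T\to\tau$ and $\xi^2|a_\pm-k^0|\to\infty$. Suppose $|\nu|+\theta<1$. For each fixed $i\ge1$, the normalized $i$th iterates from $a_-$ and $a_+$ converge jointly to*
$$\big(R(\nu-\theta),\,R(\nu+\theta)\big).$$
*The two limits have the same law if and only if $\theta=0$. Both have the law of $R(0)$ if and only if $\theta=\nu=0$. When $h=\nu=0$,*
$$ER(\pm\theta)=\pm\frac{2\theta}{(1-\theta^2)^2},\qquad \Pr\{R(-\theta)<0<R(\theta)\}=\theta,$$
$$\Pr\{R(-\theta)=R(\theta)\}=\frac{(1-\theta)^2}{1+\theta}.$$

Since $W$ is unbounded below, $R(\theta)\to\infty$ as $\theta\uparrow1$. Thus, for $\nu=0$, the limiting coverage of any interval $k_2\pm Cv/\xi^4$ tends to zero as $\theta\uparrow1$, even if $v$ and $\xi$ are known.

**Remark 2.1 (An example).** Let all variances be one. Let $N$ nodes form independent pairs with correlation $1/2$, and let the other nodes be isolated. At $k^0$, half of the correlations rise by $c_0/\sqrt T$ and half fall by that amount, for a fixed $c_0>0$. Use the unrestricted lasso with $\lambda=C_0\sqrt{q/T}$.

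If $\log(p\vee T)=o(N\wedge\sqrt T)$ and $N/T$ converges, then Conditions A–D hold, with
$$\xi^2=c_0^2N/T,\qquad\nu=0,\qquad\theta=\frac{3}{4c_0^2\tau(1-\tau)}.$$
Here the lasso selects the true graph. Yet when $N\asymp T$ and $\theta<1$, an initial error of $\log T$ observations is never forgotten.

**Remark 2.2 (On sparsity).** KZTM use a per-node jump size $\psi$, assume $s^2\log^3(p\vee T)=o(T\psi^2)$ for an interior change point, and leave the necessity of this scaling open. If $\psi$ is computed from the population fits, then $\xi^2\asymp p\psi^2$. Let $\bar s=|S|/p$ be the average degree. Then $\theta=0$ exactly when $\bar s=o(T\psi^2)$, and $\nu=0$ whenever $\bar s\lambda^2=o(\psi^2)$. Under our conditions, their algorithm thus needs much less sparsity, and in that case it does not need an accurate initializer.

**Remark 2.3 (On the scale).** The limit theorems of KZTM are on the scale $\psi^{-2}$. Their Condition D(ii) asks that the analogue of $v_0$ have order $p\xi^2$. For Gaussian data it is $O(\xi^2)$ by (G1) below, so that condition requires bounded $p$. Our scale, $(p\psi^2)^{-1}$, remains nondegenerate as $p$ grows.

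**Remark 2.4 (On fixed points).** The fixed points of the limiting update are the points at which $Z(r)-\nu r$ touches its greatest $\theta$-Lipschitz minorant. Abramson and Evans (2014) study such contact sets for Lévy processes.

## 3. Construction of an estimator that forgets its initializer

Let $\hat\pi_k$ be (2.1) evaluated at the split $k$, with sample covariances. Lemma 2.1 suggests the criterion
$$D_k^*(m)=D_k(m)+m\lambda(\|\hat\mu_k\|_1-\|\hat\gamma_k\|_1)-\hat\pi_k|m-k|.$$
To estimate $v$, set aside the first $\lceil\sqrt T\rceil$ observations of the record and renumber the rest.

> **Algorithm 1\*.**
>
> **Step 1.** Let $k=k_1^*$ minimize $D_a^*$.
>
> **Step 2.** Refit at $k$, and let $k_2^*$ minimize $D_k^*$. Put $\hat\xi^2=\{D_k^*(0)-D_k^*(k)\}/k$. Let $\hat v$ be the sample variance of $\ell(z,\hat\mu_k)-\ell(z,\hat\gamma_k)$ over the observations set aside.
>
> **Output.** The estimate $k_2^*$ and, with $c_\alpha=-\log(1-\sqrt{1-\alpha})$, the set
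> $$\mathcal C=\big\{m:\ D_k^*(m)-D_k^*(k_2^*)\le c_\alpha\hat v/(2\hat\xi^2)\big\}.$$

Inverting the criterion in this way is classical (Siegmund, 1988; Hansen, 2000).

**Theorem 3.1.** *Suppose Conditions A and B hold.*

*(i) If $\|\eta\|_F^2\wedge\|\mu_a-\gamma_a\|_F^2\ge c\omega$, then $k_1^*$, $k_2^*$ and all of $\mathcal C$ lie within $O_p(1/\omega)$ of $k^0$. If also $\omega\to\infty$, then $\Pr(\mathcal C=\{k^0\})\to1$.*

*(ii) Under Conditions C(i) and D, for every $u\in(0,1)$,*
$$\xi^4(k_2^*-k^0)/v\Rightarrow R(0),\qquad \liminf\Pr(k^0\in\mathcal C)\ge1-\alpha.$$
*The coverage tends to $1-\alpha$ when $h=0$.*

The same set serves for every $h$, so the user need not choose a regime. The theorem includes $\theta>1$, where the uncorrected algorithm stays at its initializer if $\nu=0$.

**Remark 3.1 (On the usual correction).** One might instead add the optimism $2K/n$ of Mallows (1973) to each training loss on a segment of length $n$. At the true split, Lemma 2.1 shows that this leaves an extra slope $(1-2\tau)\theta\xi^2+o(\xi^2)$, because the shorter segment has the worse fit. The criterion $D^*$ removes this term as well.

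## Appendix A. Proofs of results in Section 2

We first set up notation for a single fit. Let $I$ be $(0,a]$ or $(a,T]$, and write
$$n=|I|,\quad\Gamma=\Gamma_I,\quad B=B(\Gamma),\quad P=\mathrm{Id}-B,\quad K=K(\Gamma),\quad\epsilon=\sqrt{q/T}.$$
Let $\mathcal H$ be the space of matrices supported on $S$, with inner product $\langle V,V'\rangle=\operatorname{tr}(V\Gamma V'^\top)$. Its norm $\|\cdot\|$ is equivalent to $\|\cdot\|_F$. If $V\in\mathcal H$ has rows $V_j$, the bound on the columns of $S$ gives
$$\|V\|_{op}\le\sqrt s\max_j\|V_j\|_2.\tag{A.1}$$

Define $f_t,\Lambda\in\mathcal H$ and a self-adjoint operator $H_t$ on $\mathcal H$ by
$$\langle f_t,V\rangle=z_t^\top P^\top Vz_t-\operatorname{tr}(\Gamma P^\top V),\qquad \langle\Lambda,V\rangle=\lambda\sum_{(j,i)\in S}\operatorname{sgn}(B_{ji})V_{ji},$$
and $\langle V,H_tV\rangle=\|Vz_t\|_2^2$. Optimality of $B$ gives $2\operatorname{tr}(\Gamma P^\top V)=\langle\Lambda,V\rangle$, so
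$$\ell(z_t,B+V)-\ell(z_t,B)=-2\langle f_t,V\rangle-\langle\Lambda,V\rangle+\langle V,H_tV\rangle.\tag{A.2}$$

Put $\phi_t=f_t-Ef_t$, and let $f_J,\phi_J,H_J$ denote *sums* over $J$. Then $f_I=\phi_I$ and $EH_I=n\,\mathrm{Id}$. Finally, put
$$\Xi(J,J')=\sum_{t\in J,\ t'\in J',\ t\ne t'}\langle\phi_t,\phi_{t'}\rangle,\qquad w_J=1+\omega|J|.$$
An interval is *anchored at $b$* if it has the form $(b,m]$ or $(m,b]$.

**Proof of Lemma 2.1.** Let $\bar d_t=\ell(z_t,\mu_a)-\ell(z_t,\gamma_a)$, that is,
$$\bar d_t=-z_t^\top(2\,\mathrm{Id}-\mu_a-\gamma_a)^\top(\mu_a-\gamma_a)z_t.\tag{A.3}$$
Let $\Xi_1,\Xi_2$ refer to the left and right fits. Define the increment of $X_a$ over $J$ to be
$$\sum_{t\in J}(\bar d_t-E\bar d_t)-\frac2a\Xi_1(J,(0,a])+\frac2{T-a}\Xi_2(J,(a,T]).\tag{A.4}$$
Apply Lemma C.2 to both fits and subtract. The terms involving $K$ total $\pi_a(|J\cap(k,T]|-|J\cap(0,k]|)$, which is the increment of $\pi_a|\cdot-k|$ over $J$. This proves the expansion.

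Write $\mathcal R^*_\Gamma=\mathcal R_\Gamma+\lambda\|\cdot\|_1$. For $B'$ supported on $\mathcal E$, strong convexity gives
$$\mathcal R_\Gamma^*(B')-\mathcal R_\Gamma^*(B(\Gamma))\ge\kappa\|B'-B(\Gamma)\|_F^2.\tag{A.5}$$
Apply this to each of the two fits, with $B'$ the other fit, and add. Since both have bounded operator norm,
$$2\kappa\|\mu_a-\gamma_a\|_F^2\le C\|\Sigma-\Delta\|_F\|\mu_a-\gamma_a\|_F.$$
Hence $\|\mu_a-\gamma_a\|_F^2\le C\omega$. By (G1) and Lemma C.1(a), the second moment of (A.4) is at most $C\omega|J|$. Lemma D.1 with $l=1/\omega$ gives the bound on $X_a$. ∎

**Proof of Theorem 2.1.** With $w=1+\omega|k_1-b|$,
$$0\ge[D_a]_b^{k_1}\ge c(w-1)-O_p(w^{3/4})-o_p(w).$$
Thus $w=O_p(1)$. If $b=a$ and $|k-a|\le M/\omega$, then
$$\pi_a(|m-k|-|a-k|)\ge\pi_a|m-a|-CM.$$
The same argument therefore applies uniformly in such $k$. Since $M$ is arbitrary, the second claim follows. ∎

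**Proof of Corollary 2.1.** The proof of Lemma 2.1 gives $\xi^2\le C\omega$, so $\xi^2\asymp\omega$. Let $y_a=k^0/a$ and $\Gamma=y_a\Sigma+(1-y_a)\Delta$. Here $\gamma_a=\gamma$. Because the signs agree, the optimality equations on $S_j$ give
$$\Gamma_{S_jS_j}(\mu_a-\gamma)_j=y_a\Sigma_{S_jS_j}\eta_j.$$
Consequently,
$$\|\mu_a-\gamma-y_a\eta\|_F\le C\xi\|\Sigma-\Delta\|_{op}.\tag{A.6}$$
The same equations show that corresponding rows of $\mu_a,\mu,\gamma$ differ by $o(1)$ uniformly. Hence all values of $K$ equal $K(\Sigma)+o(N)$, and $\pi_a/\xi^2\to\theta xy^2$.

Let $g_1^*,g_2^*$ be defined as $g_1,g_2$ are, with $\mathcal R^*$ in place of $\mathcal R$. For $B'$ with the common active set and signs, the left side of (A.5) equals $\operatorname{tr}(V\Gamma V^\top)$, where $V=B'-B(\Gamma)$. Thus
$$g_1^*/\xi^2\to(1-y)^2-1,\qquad g_2^*/\xi^2\to y^2.$$
Also $g_i^*-g_i=\lambda(\|\mu_a\|_1-\|\gamma\|_1)=\{y\nu+o(1)\}\xi^2$, by (A.6) and Condition C. In units of $y\xi^2$, the slopes of $G_a$ on $(0,k^0]$, $(k^0,a]$ and $(a,T]$ therefore tend to
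$$-1-\nu-\beta,\qquad 1-\nu-\beta=y-\nu-\theta xy,\qquad y-\nu+\theta xy.\tag{A.7}$$
Apply Theorem 2.1 with $b=k^0$ or $b=a$. ∎

**Lemma A.1.** *Under Conditions A, B, C(i) and D, we have $v\asymp\omega$. As processes in $r=\xi^4(m-k^0)/v$,*
$$\frac{\xi^2}{v}\Big(y^{-1}[X_a]_{k^0}^m,\ [X_{k^0}]_{k^0}^m\Big)\Rightarrow\Big(W+\sqrt{\rho(x-1)}\,W',\ W\Big)$$
*locally uniformly on $\mathbb T_h$.*

**Proof.** The vectors $\tilde z_t=\Sigma^{1/2}\Gamma_t^{-1/2}z_t$ are i.i.d. $N(0,\Sigma)$. Let $\varphi_t$ be the analogue of $\phi_t$ formed from $\Sigma$, $\mu$ and $\tilde z_t$. Identify each space $\mathcal H$ with $\mathbb R^{|S|}$ through $V\mapsto(\Gamma_{S_jS_j}^{1/2}V_j)_j$.

In these coordinates, $\varphi_t$ has covariance $Q$, and block $j$ of $\phi_t$ is the centered version of $\Gamma_{S_jS_j}^{-1/2}z_{t,S_j}(Pz_t)_j$. All the covariances involved are within $o(1)$ of $\Sigma$ in operator norm. By (A.6), all the fits are within $o(1)$ of $\mu$. Summing over blocks gives $E\|\phi_t-\varphi_t\|^2=o(N)$. Since both covariance operators are bounded,
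$$E\big(\langle\phi_t,\phi_{t'}\rangle-\langle\varphi_t,\varphi_{t'}\rangle\big)^2=o(N),\qquad t\ne t'.\tag{A.8}$$
Similarly, (A.3), (A.6) and (G1) give
$$\operatorname{var}\big(\bar d_t+2y\langle\varphi_t,\eta\rangle\big)=o(\omega).\tag{A.9}$$

For the split $k^0$, write $\bar d_t=z_t^\top\Psi z_t$ with $\Psi$ symmetric. Then
$$\{2+o(1)\}\xi^2=g_2-g_1\le\|\Psi\|_F\sqrt\omega.$$
By (G1) and (A.9), $v_0\ge c\omega$. Lemma C.1(a) gives $v\le C\omega$.

Fix the window $U=\{t:|t-k^0|\le M/\omega\}$. Let $\alpha_t^a=1/a$ for $t\le a$, and $\alpha_t^a=-1/(T-a)$ otherwise. Put
$$V_1=\eta+y^{-1}\sum_{t\notin U}\alpha_t^a\varphi_t,\qquad V_2=\eta+\sum_{t\notin U}\alpha_t^{k^0}\varphi_t.$$
On $U$, the increments of $X_a/y$ and $X_{k^0}$ may be replaced by $-2\langle\varphi_t,V_1\rangle$ and $-2\langle\varphi_t,V_2\rangle$, with total error $o_p(1)$ uniformly. Indeed, (A.8) and (A.9) contribute errors with second moment $o(\omega|J|)$ over any interval $J$. So does dropping the terms of (A.4) with $t'\in U$, because $N|U|/T^2=O(1/T)=o(\omega)$. Lemma D.1 makes these bounds uniform.

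Given the data outside $U$, the new pairs of increments are i.i.d., with covariances $4\langle V_i,QV_{i'}\rangle$. Now
$$\sum_t(\alpha_t^a)^2=\frac{T}{a(T-a)},\qquad\sum_t\alpha_t^a\alpha_t^{k^0}=\frac{T}{a(T-k^0)},$$
and omitting $U$ changes these sums by $o(1/T)$. The terms of $\langle V_i,QV_{i'}\rangle$ that are linear in $\eta$ are $O_p(\sqrt{\omega/T})=o_p(\omega)$. By Lemma C.1(c), the conditional covariance matrix is
$$\begin{pmatrix}v_0+xv_1&v\\ v&v\end{pmatrix}+o_p(\omega).\tag{A.10}$$

By (A.1) and Lemma C.1(d), $\|V_i\|_{op}=o_p(1)$. Each fixed linear combination of partial sums over $U$ is thus conditionally a Gaussian quadratic form with variance $O_p(1)$ and operator norm $o_p(1)$. Finite dimensional convergence follows from (G1). When $h=0$, tightness follows from the conditional fourth moment bound $O_p(1)(\omega|J|)^2$ supplied by (G2). ∎

**Proof of Theorem 2.2.** *Tightness.* We have $|\nu+\beta|<1$, so $\omega(k_1-k^0)$ is tight. In units of $\xi^2$, the slopes of $G_{k^0}$ tend to $-1-\nu-\theta<0$ and $1-\nu+\theta>0$. Theorem 2.1, with $k^0$ in place of $a$, makes each later iterate tight.

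*Limiting criteria.* Put $Y(r)=Z(r)-\nu r$. Since $\omega(a-k^0)\to\infty$, the kink at $a$ leaves every bounded window. Lemmas 2.1 and A.1 and (A.7) show that $\xi^2[D_a]_{k^0}^m/(yv)$ converges to the process defining $r_1$.

Now apply Lemma 2.1 at $k^0$, and write $r'=\xi^4(k-k^0)/v$. Jointly with the first convergence, and uniformly for bounded $r$ and $r'$,
$$\xi^2[D_k]_{k^0}^m/v\Rightarrow Y(r)+\theta|r-r'|-\theta|r'|.$$
By tightness and the Skorokhod representation, every subsequential limit of the normalized iterates consists of successive minimizers of these processes. It remains to show that the minimizers are unique.

*Uniqueness.* For $r_1$, use (G3). For $r_2$, first suppose $\rho(x-1)>0$, and condition on $W+\sqrt{\rho(x-1)}W'$. This fixes $r_1$, while $W$ is a known function plus a nondegenerate Brownian motion. Hence (G3) applies conditionally.

Next suppose $\rho(x-1)=0$. Then $r_1=R(\nu+\beta)\ge R(\nu+\theta)$, because $R$ is nondecreasing. Moreover,
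$$Y(r)+\theta|r-r_1|\ge Y(r)-\theta r+\theta r_1,$$
with equality for $r\le r_1$. The unique minimizer is therefore $R(\nu+\theta)$.

In both cases, for $r\ne r_2$,
$$Y(r)+\theta|r-r_2|\ge Y(r)+\theta|r-r_1|-\theta|r_2-r_1|>Y(r_2).$$
So every later minimizer equals $r_2$. Finally, $v_1\le C|S|/T\le CK(\Sigma)/T$, so $\theta=0$ forces $\rho=0$. ∎

**Proof of Corollary 2.2.** Here $x=y=1$ and $\beta=\theta$. By Lemma A.1, the processes $X_{a_\pm}$ and $X_{k^0}$ have the same local increments up to $o_p(1)$. Theorem 2.2 and its mirror image give the joint limit.

Let $h=0$. The suprema of $dr-Z(r)$ over $r\ge0$ and $r\le0$ are independent exponential variables with rates $2(1-d)$ and $2(1+d)$. Therefore
$$\Pr\{R(d)>0\}=\frac{1+d}2,\qquad E\sup_r\{dr-Z(r)\}=\frac1{1-d^2}-\frac14.$$
The first identity shows that the laws of $R(d)$ are distinct. With monotonicity of $R$, it also gives the bracketing probability. The supremum is convex in $d$ with derivative $R(d)$, so differentiating the second identity gives the mean.

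For the agreement probability, let $R^+(d)$ be the minimizer of $Z(r)-dr$ over $r\ge0$. By (G4), this process has independent increments in $d$. Letting the argument tend to infinity in the ratio of its Laplace transforms gives
$$\Pr\{R^+(\theta)=R^+(-\theta)\}=(1-\theta)/(1+\theta).$$
The event $\{R(-\theta)>0\}$ depends only on the left half of $W$ and on
$$\sup_{r\ge0}\{-\theta r-Z(r)\}=\int_{-\infty}^{-\theta}R^+(d')\,\mathrm dd'.$$
It is thus independent of $R^+(\theta)-R^+(-\theta)$, and on this event $R(\pm\theta)=R^+(\pm\theta)$. Hence
$$\Pr\{R(-\theta)=R(\theta)>0\}=\frac{1-\theta}2\cdot\frac{1-\theta}{1+\theta}.$$
The negative half line contributes the same amount.

Now let $h>0$ and $d<d'$. The following events are independent and have positive probability:

- $dh<Z(h)<d'h$;
- $Z(r)>dr$ for all $r<0$ in $\mathbb T_h$;
- $Z(r)-Z(h)>d'(r-h)$ for all $r>h$ in $\mathbb T_h$.

On their intersection, $R(d)=0$ and $R(d')=h$. Since $R(d)\le R(d')$ always, the two laws differ. ∎

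## Appendix B. Proofs of results in Section 3

**Proof of Theorem 3.1.** By Lemmas C.1(d) and C.2, $\hat\pi_k$, $\lambda\|\hat\mu_k\|_1$ and $\lambda\|\hat\gamma_k\|_1$ are within $o_p(\omega)$ of their population values at $a$, uniformly over $|k-a|\le M/\omega$. Hence Lemma 2.1 holds for $D^*$, with the term $\pi_a|\cdot-k|$ deleted and $g_i$ replaced by $g_i^*$.

For $a\ge k^0$, (A.5) gives
$$g_2^*\ge\kappa\|\mu_a-\gamma_a\|_F^2,\qquad y_ag_1^*+(1-y_a)g_2^*\le-\kappa\|\mu_a-\gamma_a\|_F^2.$$
Under the hypothesis of (i), it follows that $g_1^*\le-c\omega$ and $g_2^*\ge c\omega$, both at $a$ and at $k^0$. The proof of Theorem 2.1, with $b=k^0$, now localizes $k_1^*$ and $k_2^*$. It also localizes every $m$ with $[D^*_{k_1^*}]_{k^0}^m\le O_p(1)$.

Evaluate the expansion at the split $k^0$ for $m=0$ and $m=k_1^*$. Since $T\omega\to\infty$, this gives $\hat\xi^2=-g_1^*+o_p(\omega)$.

The fitted matrices have operator norm $O_p(1)$, and their difference has Frobenius norm $O_p(\sqrt\omega)$. The factorization (A.3) and (G1) show that a held-out loss difference has conditional variance $O_p(\omega)$. By (G2), the ratio of $\hat v$ to this variance tends to one in probability. The threshold defining $\mathcal C$ is therefore $O_p(1)$, and is nonnegative with probability tending to one. This proves (i).

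Under C(i), the hypothesis of (i) holds by (A.6), and $g_1^*=-\xi^2$ at $k^0$. For $k=k_1^*$, both fits are within $o_p(1)$ of $\mu$ in operator norm. By Lemma C.2 and the proof of Lemma A.1,
$$\|\hat\mu_k-\hat\gamma_k-V_2\|_F=o_p(\sqrt\omega).$$
So (A.10) gives $\hat v/v\to1$ in probability.

By Lemma A.1, $\xi^2[D_k^*]_{k^0}^m/v\Rightarrow Z(r)$. Together with (i), this gives convergence of both the minimizer and the minimum. Finally, $\min_{\mathbb T_h}Z\ge\min_{\mathbb R}Z$, and
$$\Pr\Big\{-\min_{\mathbb R}Z<c_\alpha/2\Big\}=\{1-\exp(-c_\alpha)\}^2=1-\alpha.\qquad∎$$

## Appendix C. Deviation bounds

Assume Conditions A and B, and keep the notation of Appendix A. Let $I'$ range over the intervals obtained from $I$ by moving the endpoint $a$ by at most $M/\omega$. We use $N\le T\omega$, $1/\omega=o(T)$ and $\epsilon=o(T^{-1/4})$ repeatedly.

**Lemma C.1.** *The following hold uniformly in $t$ and $t'$.*

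*(a) $E\langle\phi_t,V\rangle^2\le C\|V\|^2$, $\|Ef_t\|\le C\sqrt\omega$ and $\|\Lambda\|\le C\lambda\sqrt N$. Also $E\|\phi_t\|^2\le CN$ and $E\,\Xi(J,J')^2\le CN|J||J'|$.*

*(b) $E\langle\phi_t,\Theta\phi_t\rangle=K+o(T\omega)$ for $\Theta=\mathrm{Id}$ and for $\Theta=EH_{t'}$. Also $\operatorname{var}\|\phi_t\|^2\le CsN$.*

*(c) For a deterministic operator with $\|\Theta\|_{op}\le C$ and deterministic weights $\alpha_t,\alpha'_t=O(1/T)$, the variance of $\langle\sum\alpha_t\phi_t,\Theta\sum\alpha_t'\phi_t\rangle$ is $o(\omega^2)$.*

*(d) With probability tending to one, for all intervals $J$, both $\|H_J-EH_J\|_{op}$ and the norm of every row of $\phi_J$ are at most $C(\sqrt{q|J|}+q)$. On the same event, for all $I'$,*
$$B(\hat\Gamma_{I'})=B+H_{I'}^{-1}f_{I'}.$$
*Its rows are within $C\epsilon$ of those of $B$, its signs are those of $B$ if $\lambda>0$, and $K(\hat\Gamma_{I'})=K+o(N)$.*

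**Proof.** (a) The first bound is (G1) with $\|P\|_{op}\le C$. The second follows from $\langle Ef_t,V\rangle=\operatorname{tr}\{(\Gamma_t-\Gamma)P^\top V\}$, and the third from the Cauchy–Schwarz inequality. The covariance of $\phi_t$ is thus bounded on a space of dimension at most $N$. The last two bounds follow, since terms of $\Xi$ with different unordered pairs $\{t,t'\}$ are uncorrelated.

(b) Let $d_j$ be the operator norm of $\Sigma-\Delta$ restricted to $S_j\cup\{j\}$. Each index belongs to at most $s+1$ of these sets, so $\sum_jd_j^2\le(s+1)\omega$.

By Isserlis' formula, block $j$ of $\phi_t$ has covariance $\sigma_j^2\mathrm{Id}+O(d_j)+m_jm_j^\top$ in orthonormal coordinates, where $m_j$ is block $j$ of $Ef_t+\Lambda/2$. The operator $\Theta$ is block diagonal, with blocks $\mathrm{Id}+O(d_j)$. The error in the first claim is therefore at most
$$C\sum_j|S_j|d_j+C(\omega+\lambda^2N)\le Cs\sqrt T\,\omega+C\omega+C\lambda^2T\omega=o(T\omega).$$

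The gradient of $\|\phi_t\|^2$ in $z=z_t$ is $2(P^\top V+V^\top P)z$, evaluated at $V=\phi_t$. We have
$$\|Vz\|_2^2\le\sum_j\|V_j\|_2^2\|z_{S_j}\|_2^2,\qquad \|V^\top Pz\|_2^2\le s\sum_j\|V_j\|_2^2(Pz)_j^2.$$
Since $E\|V_j\|_2^4\le C|S_j|^2$, both sums have mean at most $CsN$. The Gaussian Poincaré inequality gives the second claim.

(c) The off-diagonal terms have total variance at most $CN/T^2$. By (G2), the diagonal terms have total variance at most $CN^2/T^3$. Both are $o(\omega^2)$.

(d) Consider the submatrix of $\sum_{t\in J}(z_tz_t^\top-\Gamma_t)$ indexed by $S_j\cup\{j,i\}$. Apply Bernstein's inequality on a $1/4$-net of the unit sphere, which has at most $9^{s+2}$ points, and take a union bound over $(j,i,J)$. With probability tending to one, all these submatrices have norm at most $C(\sqrt{q|J|}+q)$. This proves the first claim.

Also $\|\Gamma_{I'}-\Gamma\|_{op}\le CM/(T\sqrt\omega)=o(\epsilon)$. Hence the corresponding submatrices of $\hat\Gamma_{I'}-\Gamma$, and the rows of $H_{I'}^{-1}f_{I'}$, have norm at most $C\epsilon$.

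We now use the primal–dual witness argument of Wainwright (2009). By (A.2), $B+H_{I'}^{-1}f_{I'}$ satisfies the optimality equations on $S$ with the signs of $B$. Its entries, and its gradient off $S$, differ from their population values by at most $C\epsilon$. By Condition B(ii), the signs and the strict inequalities off $S$ are preserved. As $H_{I'}$ is invertible, this matrix is the unique minimizer. Each residual variance changes by $O(\epsilon)$, which gives the claim about $K$. ∎

**Lemma C.2.** *Let $\delta'=B(\hat\Gamma_{I'})-B$. Uniformly over $J$ anchored at a deterministic $b$,*
$$\sum_{t\in J}\{\ell(z_t,B+\delta')-\ell(z_t,B)\}=\frac Kn\big(|J|-2|J\cap I'|\big)-\frac2n\Xi(J,I)+o_p(w_J).$$
*This holds for $I'=I$, and uniformly in $I'$ if $b=a$. Moreover, uniformly in $I'$, $\|\delta'-\phi_I/n\|=o_p(\sqrt\omega)$ and $\langle\Lambda,\delta'\rangle=o_p(\omega)$.*

**Proof.** We use the bounds of Lemma C.1(d) throughout. Steps 1–4 treat $I'=I$.

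*Step 1: linearization.* Put $\delta=H_I^{-1}\phi_I$, $\bar\phi=\phi_I/n$ and $e=\delta-\bar\phi$. Then
$$\|\bar\phi\|=O_p(\sqrt\omega),\qquad\|e\|=O_p(\epsilon\sqrt\omega).$$
Let $U=\{t:|t-b|\le\sqrt T\}$, and define
$$\phi^\circ=\phi_{I\setminus U}/n,\qquad H^\circ=H_{I\setminus U}+EH_{I\cap U},\qquad\delta^\circ=n(H^\circ)^{-1}\phi^\circ,\qquad e^\circ=\delta^\circ-\phi^\circ.$$
These are independent of the observations in $U$. We have $\|\bar\phi-\phi^\circ\|=O_p(T^{-1/4}\sqrt\omega)$ and $\|H_I-H^\circ\|_{op}/n\le C\epsilon T^{-1/4}$. Since
$$e-e^\circ=(nH_I^{-1}-\mathrm{Id})(\bar\phi-\phi^\circ)+n\{H_I^{-1}-(H^\circ)^{-1}\}\phi^\circ,$$
it follows that
$$\|e-e^\circ\|=o_p(\sqrt{\omega/T}),\qquad\|\delta-\delta^\circ\|=O_p(T^{-1/4}\sqrt\omega).\tag{C.1}$$
For any deterministic $l>0$, Lemma D.1 gives
$$\|\phi_J\|=O_p(\sqrt{T\omega l})\,(1+|J|/l).\tag{C.2}$$

*Step 2: deterministic directions.* Let $g$ be $\Lambda$ or one of the two values of $Ef_t$. Then $\|g\|\le C\sqrt\omega(1+\lambda\sqrt T)$. By Lemma C.1(a) and Condition A(ii),
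$$\langle g,\delta\rangle=O_p\{\|g\|(T^{-1/2}+\epsilon\sqrt\omega)\}=O_p\big(\sqrt{\omega/T}+\lambda\sqrt\omega+\epsilon\omega+\lambda\sqrt q\,\omega\big)=o_p(\omega).$$

*Step 3: the linear term.* We first show that $\langle\phi_J,e\rangle=o_p(w_J)$. For $|J|>\sqrt T$, (C.2) with $l=\sqrt T$ bounds this by $O_p(\epsilon T^{1/4})\,\omega|J|$.

For $|J|\le\sqrt T$ we have $J\subset U$. By (C.1), and (C.2) with $l=1$, $\langle\phi_J,e-e^\circ\rangle=o_p(\omega|J|)$. Conditionally on the data outside $U$, Lemma D.1 applies to $\langle\phi_J,e^\circ\rangle$ with $A=C\|e^\circ\|=o_p(\sqrt\omega)$ and $l=1/\omega$. This proves the claim.

Next, Lemmas C.1(b) and D.1 give
$$\frac1n\sum_{t\in J\cap I}\|\phi_t\|^2=\frac Kn|J\cap I|+o(\omega|J|)+O_p(\sqrt{s/T})\,w_J,\tag{C.3}$$
and the same holds with $J$ in place of $J\cap I$. Therefore
$$\langle\phi_J,\delta\rangle=\frac Kn|J\cap I|+\frac1n\Xi(J,I)+o_p(w_J).$$

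*Step 4: the quadratic term.* By Lemma C.1(b) and (c),
$$\langle V,(EH_t)V\rangle=K/n+o_p(\omega)$$
for $V=\bar\phi$, and hence also for $V=\delta$ and $V=\delta^\circ$. If $|J|>\sqrt T$, then $\|H_J-EH_J\|_{op}=o(|J|)$, so
$$\langle\delta,H_J\delta\rangle=K|J|/n+o_p(w_J).\tag{C.4}$$

Suppose instead that $J\subset U$. By (A.1), $\|\delta^\circ\|_{op}=O_p(\sqrt s\,\epsilon)=o_p(1)$. The conditional variance of $\|\delta^\circ z_t\|_2^2$ is thus at most $C\|\delta^\circ\|_{op}^2\|\delta^\circ\|^2=o_p(\omega)$. Lemma D.1 gives (C.4) with $\delta^\circ$ in place of $\delta$. Furthermore, by (C.1),
$$\langle\delta-\delta^\circ,H_J(\delta-\delta^\circ)\rangle\le Cq|J|\,O_p(\omega/\sqrt T)=o_p(w_J).$$
The Cauchy–Schwarz inequality for $H_J$ now gives (C.4) for $\delta$. Substituting Steps 2–4 in (A.2) proves the lemma for $I'=I$.

*Step 5: moving the split.* Let $b=a$. We may assume $\omega\le M$, since otherwise $I'=I$. Let $I'$ arise by adding (upper signs) or deleting (lower signs) an interval $J'$ anchored at $a$. Note that $w_{J'}\le1+M$.

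Put $\tilde f_J=f_J-H_J\delta$. Then
$$\|\tilde f_J-\phi_J\|=O_p\{(|J|+q)\sqrt\omega\}=o_p(\sqrt T)\,w_J,\qquad\|\phi_J\|=O_p(\sqrt T)\,w_J,$$
where the second bound is (C.2) with $l=1/\omega$. Since $\tilde f_I=0$,
$$\zeta:=\delta'-\delta=\pm H_{I'}^{-1}\tilde f_{J'}=\pm\phi_{J'}/n+o_p(T^{-1/2})$$
uniformly in $J'$. In particular, $\|\zeta\|=O_p(T^{-1/2})=o_p(\sqrt\omega)$ and $\langle\Lambda,\zeta\rangle=O_p(\lambda\sqrt\omega)=o_p(\omega)$. With Steps 1 and 2, this proves the last two assertions of the lemma.

By (A.2), replacing $\delta$ by $\delta'$ changes the loss over $J$ by
$$-2\langle\tilde f_J,\zeta\rangle-|J|\langle\Lambda,\zeta\rangle+\langle\zeta,H_J\zeta\rangle=\mp\frac2n\langle\phi_J,\phi_{J'}\rangle+o_p(w_J).$$
Here we used $\langle\zeta,H_J\zeta\rangle=O_p\{(|J|+q)/T\}$.

Apply Lemma D.1 to $\Xi(J,J')$ in the variable $J$. Then apply it again in $J'$, regarding $\Xi(\cdot,J')$ as a vector with norm $\sup_J|\Xi(J,J')|/w_J$. This gives, uniformly in both intervals,
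$$\Xi(J,J')=O_p(\sqrt N/\omega)\,w_J=o_p(T)\,w_J.$$
By (C.3), the change in loss is therefore $\mp2K|J\cap J'|/n+o_p(w_J)$. Since $|J\cap I'|=|J\cap I|\pm|J\cap J'|$, the proof is complete. ∎

## Appendix D. Auxiliary results

**Lemma D.1.** *Let $X(J)$ take values in a normed space and be additive over adjacent intervals. Suppose $\|X(J)\|_{L^4}\le A\sqrt{|J|}$ for all intervals $J$. Then, for every $l>0$,*
$$\Big\|\sup_{J\text{ anchored at }b}\frac{\|X(J)\|}{(1+|J|/l)^{3/4}}\Big\|_{L^4}\le CA\sqrt l.$$

**Proof.** This is the usual dyadic chaining. An anchored interval of length at most $2^n$ is a disjoint union of dyadic blocks, at most one of each length $2^i$. There are at most $2^{n-i+1}$ candidate blocks of that length. The maximum over such intervals therefore has $L^4$ norm at most
$$\sum_{i\le n}2^{(n-i+1)/4}A2^{i/2}\le CA2^{n/2}.$$
Now sum $CA2^{n/2}(1+2^{n-1}/l)^{-3/4}$ over $n\ge0$. ∎

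We also use the following known facts.

**(G1)** If $z\sim N(0,\Gamma)$ and $\Psi$ is symmetric, then $\operatorname{var}(z^\top\Psi z)=2\|\Gamma^{1/2}\Psi\Gamma^{1/2}\|_F^2$. If this variance converges and $\|\Gamma^{1/2}\Psi\Gamma^{1/2}\|_{op}\to0$, the centered form is asymptotically normal, by diagonalization and Lyapunov's theorem.

**(G2)** A polynomial of degree at most four in Gaussian variables, with values in a Euclidean space, has $L^4$ norm at most a universal constant times its $L^2$ norm (Janson, 1997, Chapter 5). Second moments therefore suffice to verify the hypothesis of Lemma D.1 for such polynomials.

**(G3)** A Gaussian process on a $\sigma$-compact metric space, with continuous paths and nondegenerate increments, almost surely has at most one minimizer (Kim and Pollard, 1990, Lemma 2.6).

**(G4)** The process $\sigma(c)=\operatorname{argmax}_{r\ge0}\{W(r)-r/c\}$, $c>0$, has independent increments, and $E\exp\{-t\sigma(c)\}=2/(1+\sqrt{1+2tc^2})$ for $t\ge0$ (Groeneboom, 1983).
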